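# Global Identifiability of Linear Stochastic Dynamics from Pooled Moments of Degree Three or Four

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents are observed once each, at unrecorded times, the data follow a time average of the evolving population law. For linear Gaussian stochastic differential equations (SDEs) in dimension $d$, Zhao showed that the moments of this pooled law up to degree $4d-1$ determine almost every parameter locally. We replace local by global identifiability and find the exact degree required. For $d\ge3$, moments of degree at most three distinguish almost every drift and diffusion from all other parameters. For $d\le2$, degree four is sufficient and necessary. For local identifiability, the least sufficient degree is three in every dimension. No assumption of mixture identifiability or nonrecurrence is needed. As a consequence, matching these moments over a compact parameter set recovers the dynamics at the parametric rate. The proof combines Ax's theorem on the exponential function with a rigidity property of smooth cubic forms.

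## 1 Introduction

In a destructive single-cell assay, each cell is measured once, and its progress along the underlying process is unknown. Surveys of animal traces have the same two features. Such data are naturally modeled as samples from a *pooled law*, the average over time of the population distributions. One would like to recover the dynamics from this single distribution.

Zhao [16] formulated this problem for SDEs and studied the linear Gaussian case, with a known initial law and uniformly distributed sampling times. Theorem 2.5 of [16] states that the pooled moments of degree at most $4d-1$ identify almost every parameter within some neighborhood.

Two questions remain. First, a local result allows a distant parameter to generate the same data, in which case no estimator could choose between them. The global criterion in [16, Proposition 2.6] assumes that the pooled law determines its mixing measure, and that hypothesis is left open there even for Gaussian snapshots. Second, the degree grows with the dimension. For the 45-gene data set analyzed in [16], it is 179. We therefore ask: *do pooled moments determine the dynamics globally, and what is the least degree that does so?*

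**Related work** We group earlier results by what is observed.

*Time-labeled snapshots.* Guan et al. [6] prove that linear SDEs are generically identifiable from their continuously observed marginals. Here only the average of those marginals is available.

*Stationary populations.* Recke and Hansen [14] use higher cumulants to identify a linear drift from a steady state, under a non-Gaussianity assumption. Our noise is Gaussian and the population is transient, so the higher cumulants arise entirely from pooling.

*Observations without times.* Huang and Schneider [7] learn discrete-time Markov and hidden Markov models from unordered data by moment matching and tensor decomposition, under a different sampling scheme. For the present model, the strongest result known to us is that of [16]. The distinction between the moment orders needed for local and for global identification is discussed for other latent-variable models in [2].

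*Continuous Gaussian mixtures.* Unrestricted location–scale mixtures are not identifiable [8]. Bruni and Koch [3] asserted identifiability under smoothness conditions on the mean and variance functions. Nguyen and Nguyen [13] showed that this assertion fails in general, and gave criteria for univariate mixtures on a prescribed compact support. These works concern the whole density. We use finitely many moments and do not pass through the mixing measure.

**Contributions** We work under the hypotheses of [16, Theorem 2.5].

(i) Almost every parameter is globally identified by the pooled moments of degree at most three if $d\ge3$, and at most four if $d\le2$. Degree three gives local identifiability in every dimension (Theorem 2.2).

(ii) None of these degrees can be lowered (Proposition 2.4).

(iii) On any compact parameter set containing a generic true parameter, moment matching has mean squared error $O(1/N)$ from $N$ samples (Corollary 2.6).

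## 2 Pooled moments and parameter identifiability

Section 2.1 fixes the model, Section 2.2 states the main theorem, and Section 2.3 shows that it is sharp. Section 2.4 treats estimation. Proofs of the identifiability results are in Appendix A.

### 2.1 Observation model

Agents follow

$$dX_t=(AX_t+b)\,dt+\Sigma\,dW_t,\qquad D=\Sigma\Sigma^\top. \tag{2.1}$$

The unknown parameter is $\theta=(A,b,D)\in\Theta_d=\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb S^d_{++}$, where $\mathbb S^d_{++}$ denotes the symmetric positive definite matrices. The dimension of $\Theta_d$ is $p=3d(d+1)/2$.

**Assumption 2.1** (Observation model). *The initial law $\mathcal N(m_0,C_0)$, with $C_0\succ0$, and the horizon $t_{\max}>0$ are known. An observation is $X_T$, where $T\sim U(0,t_{\max})$ is independent of the process and is not recorded.*

The law of $X_t$ is $\mathcal N(m_t,C_t)$, where

$$\dot m_t=Am_t+b,\qquad \dot C_t=AC_t+C_tA^\top+D. \tag{2.2}$$

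The pooled law and its moments up to degree $n$ are

$$G(\theta)=\frac1{t_{\max}}\int_0^{t_{\max}}\mathcal N(m_t,C_t)\,dt,\qquad F_n(\theta)=\Big(\int x^\alpha\,G(\theta)(dx)\Big)_{1\le|\alpha|\le n}.$$

### 2.2 Global identifiability for linear Gaussian dynamics

Set $n_d=3$ for $d\ge3$, and $n_d=4$ for $d\in\{1,2\}$.

**Theorem 2.2** (Identifiability from moments of bounded degree). *Under Assumption 2.1, the following hold for every $d\ge1$.*

*(a) Outside a closed Lebesgue-null subset of $\Theta_d$, the Jacobian of $F_3$ has rank $p$. In particular, $F_3$ is injective near almost every $\theta$.*

*(b) For Lebesgue-almost every $\theta\in\Theta_d$, and for every $\theta'\in\Theta_d$,*

$$F_{n_d}(\theta')=F_{n_d}(\theta)\quad\Longrightarrow\quad\theta'=\theta .$$

*In particular, $G(\theta')=G(\theta)$ implies $\theta'=\theta$.*

The competitor $\theta'$ in (b) is unrestricted. It need not be generic or close to $\theta$, and neither drift has to be stable.

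**Idea of the proof** As in [16], part (a) reduces by analyticity to a rank computation at one point. We choose a *complex* point, at which every eigenvalue of $A$ solves $e^z=1+z$. There the Jacobian is block triangular. The first cumulant detects the eigenvalues, the second detects the diffusion, and the third detects the eigenvectors (Appendix A.3).

If (b) failed, some nontrivial local analytic map $\sigma$ of the parameters would preserve the moments. We exclude such a map in three steps. First, Ax's theorem [1] forces $\sigma$ to act on the eigenvalues of $A$ by an affine map (Appendices A.4 and A.5). Second, with the eigenvalues fixed, the problem is algebraic, and $\sigma$ can be followed to the locus where the pooled covariance equals $C_0$. A lemma on cubic forms prevents the competing parameter from escaping to infinity on the way (Appendix A.6). Third, asymptotics on that locus show that $\sigma$ only relabels the eigenvalues (Appendix A.7). Deducing generic uniqueness from the local geometry of a parametrized variety is in the spirit of work on secant varieties [4].

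**Remark 2.3** (Why dimension three is the threshold). *There are $\binom{d+3}{3}-1=p+\binom d3$ moments of degree between one and three. They outnumber the parameters exactly when $d\ge3$. For $d=3$, the theorem identifies 18 parameters globally from 19 moments.*

### 2.3 Optimality of the degrees

**Proposition 2.4** (Lower degrees fail). *Under Assumption 2.1:*

*(a) For every $d$ and almost every $\theta$, the map $F_2$ is constant on a manifold through $\theta$ of dimension at least $d^2$.*

*(b) For $d\in\{1,2\}$, there is a nonempty open subset of $\Theta_d$ on which every $\theta$ has a partner $\theta'\in\Theta_d\setminus\{\theta\}$ with $F_3(\theta')=F_3(\theta)$.*

**Idea of the proof** Part (a) is a dimension count. For (b), we construct two distinct points at which $F_3$ is a local diffeomorphism and takes the same value (Appendix A.8).

The resulting degrees for almost every parameter are as follows.

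| Dimension | Sufficient for local, from [16] | Least for local | Least for global |
|---|---|---|---|
| $d=1$ | 3 | 3 | 4 |
| $d=2$ | 7 | 3 | 4 |
| $d\ge3$ | $4d-1$ | 3 | 3 |

**Remark 2.5** (The null set cannot be removed). *All parameters with $b=-Am_0$ and $D=-AC_0-C_0A^\top\succ0$ have the same pooled law $\mathcal N(m_0,C_0)$.*

### 2.4 Consequences for estimation

By Theorem 2.2(b), almost every true parameter is the only zero of the population-level maximum mean discrepancy minimized in [16], for any characteristic kernel. The theorem also gives a rate, by the standard minimum-distance argument.

**Corollary 2.6** (Parametric rate). *For almost every $\theta_0\in\Theta_d$, the following holds. Let $\Theta'\subset\Theta_d$ be a compact set containing $\theta_0$. Let $\widehat F$ be the empirical moments, up to degree $n_d$, of $N$ independent draws from $G(\theta_0)$. Then any measurable minimizer $\widehat\theta$ of $|F_{n_d}(\theta)-\widehat F|$ over $\Theta'$ satisfies $\mathbb E|\widehat\theta-\theta_0|^2\le c/N$, with $c$ independent of $N$.*

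*Proof.* Take $\theta_0$ satisfying both parts of Theorem 2.2. There is $c_0>0$ such that $|F_{n_d}(\theta)-F_{n_d}(\theta_0)|\ge c_0|\theta-\theta_0|$ on $\Theta'$. Near $\theta_0$ this follows from (a), and elsewhere from (b) and compactness. Hence $c_0|\widehat\theta-\theta_0|\le2|\widehat F-F_{n_d}(\theta_0)|$. The right side has second moment $O(1/N)$, since all moments of $G(\theta_0)$ are finite. □

## 3 Discussion

For generic linear Gaussian dynamics, removing the time labels causes no loss of identifiability. From dimension three on, the mean, covariance and third-moment tensor of the pooled population already determine the model.

The result has limits. The proof uses uniform sampling through the formula $\mathbb Ee^{zT}=(e^z-1)/z$ on the unit interval, and it does not cover other time laws or finite grids. The exceptional set is not described explicitly. The constant in Corollary 2.6 depends on the true parameter and may be large, for instance near stationarity. The moment-matching problem is also nonconvex, and we give no guarantee for a particular optimizer.

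## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[2] A. Balanov, T. Bendory, and D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095, 2026.

[3] C. Bruni and G. Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13(4):1341–1357, 1985.

[4] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354:151–178, 2002.

[5] I. Dolgachev. *Lectures on Invariant Theory*. Cambridge University Press, 2003.

[6] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024, revised 2026.

[7] T.-K. Huang and J. Schneider. Learning hidden Markov models from non-sequence data via tensor decomposition. In *Advances in Neural Information Processing Systems*, pages 333–341, 2013.

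[8] D. Le, N. Bariletto, A. Rinaldo, and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

[9] H. Matsumura and P. Monsky. On the automorphisms of hypersurfaces. *Journal of Mathematics of Kyoto University*, 3:347–361, 1964.

[10] B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

[11] D. Mumford. *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[12] D. Mumford, J. Fogarty, and F. Kirwan. *Geometric Invariant Theory*. Third edition, Springer, 1994.

[13] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[14] C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

[15] Z. Wang. On tangential deformations of homogeneous polynomials. arXiv:1505.00615, 2015.

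[16] W. Zhao. Learning stochastic agent dynamics from pooled population snapshots. Preprint, October 9, 2026.

## A Proofs for Section 2

We use the following standard facts. A nonzero real-analytic function on a connected open set vanishes on a null set [10]. Images of complex algebraic sets under polynomial maps are constructible, and a constructible set has the same Euclidean and Zariski closures. A dominant map of irreducible complex varieties is a submersion on a dense Zariski-open set of smooth points, and it is birational if it is injective. See [11] for these algebraic facts.

### A.1 Cumulants in spectral coordinates

As in [16, Appendix A.5], an affine change of state and a rescaling of time reduce all statements to $m_0=0$, $C_0=I$ and $t_{\max}=1$.

Let $\mathcal P_j$ be the space of complex forms of degree $j$ in $\xi\in\mathbb C^d$. For $g\in GL_d=GL_d(\mathbb C)$ and a matrix $B$, put

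$$(gP)(\xi)=P(g^\top\xi),\qquad L_BP=\frac{d}{dt}\Big|_{t=0}e^{tB}P=(B^\top\xi)\cdot\nabla P .$$

These operations act on tuples of forms componentwise.

Set $u_t(\xi)=\xi\cdot m_t+\frac12\xi^\top(C_t-I)\xi$. By (2.2),

$$\dot u_t=L_Au_t+f,\qquad u_0=0,\qquad f(\xi)=b\cdot\xi+\tfrac12\xi^\top(D+A+A^\top)\xi .$$

The map $\theta\mapsto(A,f)$ is a linear change of coordinates. Expand

$$\log\int_0^1e^{u_t}\,dt=\kappa_1+\kappa_2+\cdots,\qquad \kappa_j\in\mathcal P_j .$$

This is the cumulant generating function of $G(\theta)$ minus $|\xi|^2/2$. Thus $K_n=(\kappa_1,\dots,\kappa_n)$ and $F_n$ are related by a polynomial bijection with polynomial inverse, and we may work with $K_n$. It extends to an entire function of $\theta\in\mathbb C^p$.

**Spectral coordinates** Let $\Omega=\mathbb C^d\times GL_d\times\mathcal P_2$, which has dimension $p$. Write $\ell=\xi_1+\dots+\xi_d$ and $L_\lambda=L_{\operatorname{diag}(\lambda)}$. For $\omega=(\lambda,g,q)\in\Omega$, define $\pi(\omega)\in\mathbb C^p$ by

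$$A=g\operatorname{diag}(\lambda)g^{-1},\qquad f=gL_\lambda r,\qquad r=\ell+q-\tfrac12\ell^2 .$$

We also write $K_n$ for $K_n\circ\pi$.

Call $\lambda$ *nonresonant* if $\alpha\cdot\lambda\neq0$ for all multi-indices with $1\le|\alpha|\le4$. Let $\mathcal U\subset\mathbb C^p$ be the set where $A$ has simple, nonresonant spectrum and $b$ is a cyclic vector for $A$. It is nonempty and Zariski open.

Over $\mathcal U$, the map $\pi$ has holomorphic local inverses. To construct one, order the eigenvalues, take as the columns of $g$ the components of $A^{-1}b$ in the eigenspaces, and solve for $q$. Reordering the eigenvalues corresponds to the map $(\lambda,g,q)\mapsto(w\lambda,gw^{-1},wq)$, for a permutation matrix $w$, which leaves $\pi$ unchanged.

**The cumulants** Put $E(z)=(e^z-1)/z$, with $E(0)=1$. We have $u_t=g(e^{tL_\lambda}r-r)$, and $e^{tL_\lambda}$ is a linear substitution of variables. Therefore

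$$\int_0^1e^{u_t}\,dt=g\big[e^{-r}E(L_\lambda)e^r\big], \tag{A.1}$$

where $E(L_\lambda)$ multiplies $\xi^\alpha$ by $E(\alpha\cdot\lambda)$, and

$$e^r=1+\ell+q+\big(\ell q-\tfrac13\ell^3\big)+\big(\tfrac12q^2-\tfrac1{12}\ell^4\big)+\cdots .$$

Write $q=\sum_{j,k}q_{jk}\xi_j\xi_k$ with $q_{jk}=q_{kj}$. Abbreviate $E_i=E(\lambda_i)$, $E_{jk}=E(\lambda_j+\lambda_k)$ and $E_{ijk}=E(\lambda_i+\lambda_j+\lambda_k)$. Taking logarithms in (A.1) at $g=I$ gives

$$\begin{aligned}
\kappa_1&=\sum_i(E_i-1)\,\xi_i,\\
\kappa_2&=\sum_{j,k}\big[(E_{jk}-1)q_{jk}-\tfrac12(E_jE_k-1)\big]\xi_j\xi_k,\\
\kappa_3&=\sum_{i,j,k}\big[q_{jk}(E_{ijk}-E_iE_{jk})-\tfrac13(E_{ijk}-E_iE_jE_k)\big]\xi_i\xi_j\xi_k .
\end{aligned}\tag{A.2}$$

For general $g$, one applies $g$ to these forms.

### A.2 Rigidity of smooth cubic forms

A cubic $\Psi\in\mathcal P_3$ is *smooth* if $\nabla\Psi(\xi)\ne0$ for all $\xi\neq0$. This is a Zariski-open condition, and a sum of smooth cubics in disjoint sets of variables is smooth.

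Two pairs in $\mathcal P_1\times\mathcal P_3$ are *equivalent*, written $\sim$, if they lie in the same $GL_d$-orbit. A pair $(\mu,\Psi)$ is *rigid* if $\Psi$ is smooth and only the identity fixes both $\mu$ and $\Psi$.

For smooth $\Psi$, the ratio $|\nabla\Psi(\xi)|/|\xi|^2$ is bounded below. Since $\nabla\Psi(g^\top\xi)=g^{-1}\nabla(g\Psi)(\xi)$, we obtain

$$\|g\|^2\le c\,\|g^{-1}\|\,\|g\Psi\|\qquad\text{for all }g\in GL_d, \tag{A.3}$$

with $c$ locally uniform in $\Psi$. Parts (a) and (b) of the next lemma are classical [9, 12].

**Lemma A.1.** *(a) If $\Psi_m$ and $g_m\Psi_m$ both converge to smooth cubics, then a subsequence of $g_m$ converges in $GL_d$.*

*(b) A smooth cubic $\Psi$ has finite stabilizer. In particular, $L_B\Psi=0$ implies $B=0$.*

*(c) Among pairs with smooth cubic, equivalence is a Zariski-closed relation and rigidity is a Zariski-open condition.*

*Proof.* (a) By (A.3), $\|g_m\|^2\le c\|g_m^{-1}\|$ and $\|g_m^{-1}\|^2\le c\|g_m\|$. So both norms are bounded.

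(b) By (a), the stabilizer is a compact complex affine variety, hence finite.

(c) Both conditions are constructible, so it suffices to use the Euclidean topology. Equivalence is closed by (a). A nonrigid pair is fixed by a nontrivial element of finite order, and some power of that element has an eigenvalue with nonpositive real part. By (a), any limit of nonrigid pairs that has a smooth cubic is also fixed by such an element. □

The next lemma supplies the compactness needed in Appendix A.6. Lines in the orbits of general forms of degree at least four were studied by Wang [15]. We need a statement for cubics paired with a linear form.

**Lemma A.2** (No lines in a rigid orbit). *Let $(\mu,\Psi)$ be rigid and $\Phi\in\mathcal P_3$. If $(\mu,\Psi+s\Phi)\sim(\mu,\Psi)$ for infinitely many $s\in\mathbb C$, then $\Phi=0$.*

*Proof.* The algebraic set $\{(s,g):g\mu=\mu,\ g\Psi=\Psi+s\Phi\}$ projects injectively to the $s$-line, with infinite image. Hence these equations have a rational solution $g(s)$. Put $B=g^{-1}\,dg/ds$. Differentiating gives

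$$L_B\mu=0,\qquad gL_B\Psi=\Phi,\qquad L_{dB/ds}\Psi+L_B^2\Psi=0 .$$

Suppose $\Phi\neq0$. Then $B=s^\beta(B_0+O(1/s))$ at infinity, for an integer $\beta$ and a matrix $B_0\ne0$ with $L_{B_0}\mu=0$. We compare leading terms in the third equation.

*Case $\beta\le-2$.* We get $L_{B_0}\Psi=0$, contradicting Lemma A.1(b).

*Case $\beta=-1$.* We get $L_{B_0}^2\Psi=L_{B_0}\Psi$, so

$$e^{tB_0}\Psi=\Psi+(e^t-1)L_{B_0}\Psi .$$

Thus $e^{2\pi iB_0}$ fixes the pair and equals $I$. So $B_0$ is diagonalizable with integer eigenvalues. Let $w_-$ and $w_+$ be the smallest and largest. Applying (A.3) to $e^{tB_0}$ as $t\to+\infty$ and as $t\to-\infty$ gives

$$2w_+\le1-w_-,\qquad -2w_-\le w_+ .$$

Hence $w_+\le2/3$. It follows that $w_+\le0$, and then $w_-\ge0$. So $B_0=0$, a contradiction.

*Case $\beta\ge0$.* We get $L_{B_0}^2\Psi=0$, so $e^{tB_0}\Psi$ is affine in $t\in\mathbb C$. Applying (A.3) at $t$ and $-t$ gives $\|e^{\pm tB_0}\|=O(1+|t|)$. By Liouville's theorem, $B_0^2=0$.

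Put $M=B_0^\top$. The coefficient of $t^2$ in $\Psi(\xi+tM\xi)$ vanishes, so

$$\xi\cdot\nabla\Psi(M\xi)=0\qquad\text{for all }\xi .$$

Replacing $\xi$ by $\xi+\eta$ shows that $\eta\cdot\nabla\Psi(M\xi)=0$ for all $\eta\in\ker M$. Let $v_1,\dots,v_k$ be a basis of a complement of $\ker M$, so $k\ge1$, and set

$$P_i(x)=v_i\cdot\nabla\Psi\Big(M\sum_jx_jv_j\Big),\qquad x\in\mathbb C^k .$$

By smoothness, these $k$ quadratic forms in $k$ variables have no common nonzero root. They therefore form a regular sequence. All relations among them are then generated by the trivial relations $P_iP_j-P_jP_i=0$, whose coefficients have degree two. But $\sum_ix_iP_i=0$ is a relation with linear coefficients, a contradiction. □

### A.3 A full-rank point for the third moments

Let $\mathcal Z=\{z\ne0:e^z=1+z\}$. This set is infinite. Otherwise, Hadamard's factorization theorem would express $e^z-1-z$ as a polynomial times a single exponential. Hence $\mathcal Z^d$ is Zariski dense in $\mathbb C^d$. For $z\in\mathcal Z$ we have $E(z)=1$ and $E'(z)=1$.

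In (A.1), replace $E(\alpha\cdot\lambda)$ by $(y^\alpha-1)/(\alpha\cdot\lambda)$ for $\alpha\ne0$, with new variables $y_1,\dots,y_d$. This defines a rational map $\widehat K_n(\omega,y)$ such that $K_n(\omega)=\widehat K_n(\omega,e^\lambda)$.

Let $K_n^*(\lambda)$ be the value of $\widehat K_n$ at $g=I$, $q=0$ and $y_i=1+\lambda_i$. For $n\le4$ and nonresonant $\lambda\in\mathcal Z^d$, it equals $K_n(\lambda,I,0)$. Let $\phi$ be the operator that multiplies $\xi^\alpha$ by

$$\phi_\alpha=\frac{\prod_i(1+\lambda_i)^{\alpha_i}-1}{\alpha\cdot\lambda}-1 .$$

Since $\phi_\alpha=0$ for $|\alpha|=1$, formula (A.1) gives

$$K_4^*=(0,0,\Psi^*_d,\Xi^*_d),\qquad \Psi^*_d=-\tfrac13\phi(\ell^3),\qquad \Xi^*_d=-\tfrac1{12}\phi(\ell^4)-\ell\,\Psi^*_d .$$

For $d=1$, we have $\Psi_1^*=-\lambda(\lambda+3)\xi^3/9$, and $\Xi_1^*/\xi^4$ is a polynomial in $\lambda$ of degree exactly three.

**Lemma A.3** (Removing one variable). *Let $d\ge2$, and substitute $\lambda_d=\varepsilon^{-3}$ and $\xi_d\mapsto\varepsilon^2\xi_d$. For nonresonant $(\lambda_1,\dots,\lambda_{d-1})$:*

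*(a) $\Psi_d^*$ extends holomorphically to $\varepsilon=0$, with value $\Psi^*_{d-1}-\xi_d^3/9$.*

*(b) The part of $\Xi_d^*$ of degree at most one in $\xi_d$ extends holomorphically to $\varepsilon=0$, with value $\Xi^*_{d-1}$.*

*Proof.* If $\alpha_d=j\ge1$, then $\varepsilon^{2j}\phi_\alpha$ is $\varepsilon^{3-j}$ times a holomorphic function. For the monomial $\xi_d^3$ it equals $\varepsilon^6(\lambda_d+\lambda_d^2/3)$, which tends to $1/3$. The coefficients with $\alpha_d=0$ are unchanged. □

*Proof of Theorem 2.2(a).* By induction from $d=1$, Lemma A.3(a) shows that $\Psi_d^*(\lambda)$ is smooth on a nonempty Zariski-open set. Let $\mathcal Z_\circ$ be the set of nonresonant $\zeta\in\mathcal Z^d$ with $\Psi_d^*(\zeta)$ smooth. It is Zariski dense.

Fix $\zeta\in\mathcal Z_\circ$, and perturb $(\zeta,I,0)$ in the direction $(\delta\lambda,B,\delta q)$. At this point $\kappa_1=\kappa_2=0$, so $B$ does not affect them to first order. By (A.2),

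$$\begin{aligned}
\delta\kappa_1&=\sum_i\delta\lambda_i\,\xi_i,\\
\delta\kappa_2&=\sum_{j,k}\frac{\zeta_j\zeta_k}{\zeta_j+\zeta_k}\,\delta q_{jk}\,\xi_j\xi_k&&\text{if }\delta\lambda=0,\\
\delta\kappa_3&=L_B\Psi_d^*(\zeta)&&\text{if }\delta\lambda=0\text{ and }\delta q=0 .
\end{aligned}\tag{A.4}$$

If all three vanish, then $\delta\lambda=0$, next $\delta q=0$, and finally $B=0$ by Lemma A.1(b).

By the chain rule, the Jacobian of $K_3$ with respect to $\theta$ has rank $p$ at $\pi(\zeta,I,0)$. So one of its $p\times p$ minors is a nonzero entire function. The restriction of this minor to $\mathbb R^p$ is a nonzero real-analytic function, whose zero set is closed and null. □

### A.4 Directions transverse to the model

From now on, $K$, $\widehat K$ and $K^*$ carry the index $n_d$. Define

$$R_i(\omega)=y_i\frac{\partial\widehat K}{\partial y_i}(\omega,y)\Big|_{y=e^\lambda}.$$

Let $\omega_1,\dots,\omega_p$ be the coordinates on $\Omega$. The following lemma is the only step that needs degree four when $d\le2$.

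**Lemma A.4.** *Let $a\in\mathbb C^d$. If $\sum_ia_iR_i$ lies in the span of the vectors $\partial K/\partial\omega_\nu$ at every point of a nonempty open set, then $a=0$.*

*Proof.* Suppose $a\neq0$. After relabeling, $a_1\ne0$.

*Step 1: an identity for $K^*$.* The linear dependence of these $p+1$ vectors extends analytically to all $\omega$ with $\lambda$ nonresonant. At $(\zeta,I,0)$ with $\zeta\in\mathcal Z_\circ$, the vectors $\partial K/\partial\omega_\nu$ are independent, so $\sum a_iR_i$ lies in their span. At such a point $y_i=1+\lambda_i$, and

$$\partial_{\lambda_i}K=\partial_{\lambda_i}\widehat K+y_i\,\partial_{y_i}\widehat K,\qquad \partial_{\lambda_i}K^*=\partial_{\lambda_i}\widehat K+\partial_{y_i}\widehat K .$$

Hence $R_i=(1+1/\lambda_i)(\partial_{\lambda_i}K-\partial_{\lambda_i}K^*)$. Put

$$V=\sum_ia_i(1+1/\lambda_i)\,\partial_{\lambda_i}.$$

Then $VK^*$ is in the image of the Jacobian of $K$. Its first two components vanish, so (A.4) gives

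$$VK^*=L_BK^*\qquad\text{for some matrix }B. \tag{A.5}$$

Where $\Psi_d^*$ is smooth, $B\mapsto L_BK^*$ is injective. There, (A.5) amounts to the vanishing of minors that are rational in $\lambda$. Since $\mathcal Z_\circ$ is Zariski dense, (A.5) holds for all $\lambda$ in a nonempty Zariski-open set, with $B$ depending on $\lambda$.

*Step 2: lowering the dimension.* The solvability of (A.5) is preserved by $\lambda$-dependent invertible linear substitutions of $\xi$. Make the substitution of Lemma A.3. The last summand of $V$ becomes $-\frac13a_d\varepsilon^4(1+\varepsilon^3)\partial_\varepsilon$, which vanishes at $\varepsilon=0$.

For generic $(\lambda_1,\dots,\lambda_{d-1})$, the cubic is smooth at $\varepsilon=0$. So the cubic component of (A.5) shows that the new matrix $B$ has a limit as $\varepsilon\to0$. Now set $\xi_d=0$ in (A.5). The resulting equation involves only the terms of $K^*$ of degree at most one in $\xi_d$. Letting $\varepsilon\to0$ yields (A.5) in dimension $d-1$, with the same number of cumulants and with the vector $(a_1,\dots,a_{d-1})$.

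It remains to refute (A.5) for $d=1$ with four cumulants, and for $d=3$ with three.

*Step 3: $d=1$.* The ratio $(\Xi_1^*)^3/(\Psi_1^*)^4$ is invariant under scaling of $\xi$. By (A.5), it is constant in $\lambda$. But its numerator has degree nine in $\lambda$ and its denominator has degree eight.

*Step 4: $d=3$.* Ternary cubics have two $SL_3$-invariants that we use [5]. The discriminant $\Delta$ has degree 12 and vanishes exactly on the nonsmooth cubics. The Aronhold invariant $I_4$ has degree 4 and is nonzero at $\xi_1\xi_2\xi_3$. The ratio $\Delta/I_4^3$ is $GL_3$-invariant.

Put $\chi_0=\lambda_1+\lambda_2+\lambda_3$. Near a generic point of the plane $\chi_0=0$, the cubic $\chi_0\Psi_3^*$ is holomorphic. On the plane it is a nonzero multiple of $\xi_1\xi_2\xi_3$. So $J=(\Delta/I_4^3)(\Psi_3^*)$ is holomorphic there and vanishes on the plane. It is not identically zero, because $\Psi_3^*$ is generically smooth.

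Write $J=\chi_0^kJ_0$ with $k\ge1$ and $J_0$ generically nonzero on the plane. By (A.5), $VJ=0$. This forces

$$V\chi_0=\sum_{i=1}^3a_i(1+1/\lambda_i)=0\qquad\text{on the plane}.$$

But this function has a pole along $\lambda_1=0$, since $a_1\ne0$. □

### A.5 Reduction to an affine map of the eigenvalues

**Proposition A.5** (No hidden symmetry). *Let $O\subset\Omega$ be a ball on which $K$ is an immersion. Let $\sigma$ map $O$ biholomorphically onto an open subset of $\Omega$, with $K\circ\sigma=K$. Then $\pi\circ\sigma=\pi$.*

*Proof of Theorem 2.2(b), given Proposition A.5.* By part (a), some $p$ real components of $K_3$ form a map $H:\mathbb R^p\to\mathbb R^p$ whose Jacobian determinant is not identically zero. Let $U$ be the subset of $\mathcal U\cap\mathbb R^p$ where this determinant is nonzero.

The complement $U^c$ is null, so $H(U^c)$ is null. Since $H$ is a local diffeomorphism on $U$, the set $U\cap H^{-1}(H(U^c))$ is null as well. Thus, for almost every $\theta$, both $\theta$ and *all* $\theta'$ with $K(\theta')=K(\theta)$ lie in $U$.

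By the inverse function theorem, the set

$$\{(\theta,\theta')\in U^2:\ \theta\ne\theta',\ H(\theta)=H(\theta')\}$$

is covered by countably many graphs of analytic diffeomorphisms $\sigma_j$. Each is defined on a ball, takes values in $U$, and has no fixed point.

Suppose $K\circ\sigma_j=K$ identically. Extend $\sigma_j$ holomorphically near one point, and lift it through local inverses of $\pi$. Proposition A.5 then makes $\sigma_j$ the identity near that point, a contradiction. So each equation $K\circ\sigma_j=K$ holds only on a null set, and the union of these sets is null. □

We prove Proposition A.5 in this and the next two subsections. Write $\sigma(\omega)=\omega'=(\lambda',g',q')$. We use the following case of Ax's theorem.

**Ax's theorem** [1, Theorem 3]. *Let $z_1,\dots,z_k$ be holomorphic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Let $\rho$ be the generic rank of their Jacobian. Then $\mathbb C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+\rho$ over $\mathbb C$.*

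**Lemma A.6.** *There are $Q\in GL_d(\mathbb Q)$ and $\gamma\in\mathbb C^d$ such that $\lambda'=\tau(\lambda):=Q\lambda+\gamma$ on $O$.*

*Proof.* Let $\mathcal M$ be the field of meromorphic functions on $O$. Put $y_i=e^{\lambda_i}$, $y_i'=e^{\lambda_i'}$ and $\mathbb F=\mathbb C(\omega',y')\subset\mathcal M$. The coefficients of $K=\widehat K(\omega',y')$ lie in $\mathbb F$.

*Step 1: $\omega$ and $y$ are algebraic over $\mathbb F$.* The passage to constant coefficients in this step is modeled on Ax's own argument. Let $\mathcal D$ be the $\mathcal M$-vector space of all abstract derivations of $\mathcal M$ that vanish on $\mathbb F$. For $\delta\in\mathcal D$, set

$$a_i(\delta)=\delta y_i/y_i-\delta\lambda_i .$$

The chain rule for the rational map $\widehat K(\omega,y)$ gives

$$0=\delta K=\sum_\nu(\delta\omega_\nu)\frac{\partial K}{\partial\omega_\nu}+\sum_ia_i(\delta)R_i . \tag{A.6}$$

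The functions $\omega'_\nu$ are also coordinates on $O$. Let $\partial$ be any of the derivations $\partial/\partial\omega'_\nu$. It maps $\mathbb F$ into itself, so the commutator $[\partial,\delta]$ belongs to $\mathcal D$. Using $\partial y_i=y_i\partial\lambda_i$, we find

$$a_i([\partial,\delta])=\frac{\partial\delta y_i-(\delta y_i)\,\partial\lambda_i}{y_i}-\partial\delta\lambda_i=\partial\big(a_i(\delta)\big).$$

Thus the subspace $a(\mathcal D)\subset\mathcal M^d$ is stable under all these derivations.

Take its basis in reduced row echelon form. A derivative of a basis vector lies in the subspace and vanishes in every pivot position, so it is zero. The basis vectors are therefore constant. By (A.6) and Lemma A.4, no such vector exists, so $a(\mathcal D)=0$.

Since $K$ is an immersion, (A.6) now gives $\delta\omega=0$, and then $\delta y=0$, for all $\delta\in\mathcal D$. In characteristic zero, every element transcendental over $\mathbb F$ is moved by some derivation that vanishes on $\mathbb F$. This proves the claim. Consequently,

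$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\omega,y,\omega',y')\le p+d . \tag{A.7}$$

*Step 2: applying Ax's theorem.* Suppose some $\lambda_j'$ is not in $\mathbb C+\sum_i\mathbb Q\lambda_i$. Apply Ax's theorem to $z=(\lambda_1,\dots,\lambda_d,\lambda'_j)$. It shows that $\mathbb C(z,e^z)$ has transcendence degree at least $d+1+\rho$.

Choose $p-\rho$ of the coordinates $\omega_\nu$ whose differentials are generically independent modulo those of $z$. There are meromorphic vector fields dual to these coordinates that annihilate $z$, and hence $e^z$. So the chosen coordinates are algebraically independent over $\mathbb C(z,e^z)$. The total transcendence degree is then at least $p+d+1$, contradicting (A.7).

Hence $\lambda'=Q\lambda+\gamma$ with $Q$ rational. The matrix $Q$ is invertible because $\sigma$ is biholomorphic. □

### A.6 Passing to vanishing second cumulant

Suppose that all $E_{jk}\neq1$. By (A.2), we may replace the coordinate $q$ by $S=\kappa_2(\lambda,I,q)$. For fixed $\lambda$, the map $K_3$ becomes the polynomial map

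$$\mathcal F_\lambda(g,S)=g\,(\mu_\lambda,\ S,\ \Psi_\lambda+\Lambda_\lambda S),\qquad (g,S)\in Y:=GL_d\times\mathcal P_2 .$$

Here $\Lambda_\lambda:\mathcal P_2\to\mathcal P_3$ is linear, $\mu_\lambda=\sum_i(E_i-1)\xi_i$, and $\Psi_\lambda$ is the cubic in (A.2) evaluated at

$$q_{jk}=\frac{E_jE_k-1}{2(E_{jk}-1)} . \tag{A.8}$$

**The pair $(\mu_\lambda,\Psi_\lambda)$ is rigid for a dense open set of $\lambda$.** By Lemma A.1(c) and analyticity, it is enough to find one such $\lambda$. Take $\zeta\in\mathcal Z_\circ$, so that $\Psi_\zeta=\Psi_d^*(\zeta)$ is smooth. Choose $v$ so that no nontrivial element of its finite stabilizer fixes $v\cdot\xi$. For $\lambda=\zeta+\varepsilon v$, the pair $(\mu_\lambda/\varepsilon,\Psi_\lambda)$ tends to the rigid pair $(v\cdot\xi,\Psi_\zeta)$. So $(\mu_\lambda,\Psi_\lambda)$ is rigid for small $\varepsilon\ne0$.

**Lemma A.7.** *Suppose $(\mu_\lambda,\Psi_\lambda)$ and $(\mu_{\lambda'},\Psi_{\lambda'})$ are rigid. Let $\varsigma$ be a biholomorphism between nonempty connected open subsets of $Y$, with $\mathcal F_{\lambda'}\circ\varsigma=\mathcal F_\lambda$. Then the two pairs are equivalent. If $\lambda'=\lambda$, then $\varsigma$ is the identity.*

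*Proof.* Write the pairs as $(\mu,\Psi)$ and $(\mu',\Psi')$. By Lemma A.1(b), $\mathcal F_\lambda$ is an immersion at $(I,0)$. So it maps a neighborhood $W$ of $(I,0)$ bijectively onto a closed complex submanifold $\mathcal V$ of a ball $\mathbb B$ centered at $(\mu,0,\Psi)$.

*Step 1: algebraic continuation.* Let $\Gamma\subset Y\times Y$ be the Zariski closure of the graph of $\varsigma$. It is irreducible, both of its projections are dominant, and $\mathcal F_\lambda(x)=\mathcal F_{\lambda'}(x')$ for all $(x,x')\in\Gamma$.

Both projections are submersions on a dense Zariski-open set $\Gamma^\circ$ of smooth points. The first projection of $\Gamma^\circ$ is dense in $Y$. Choose $(x_m,x_m')\in\Gamma^\circ$ with $x_m\in W$ and $x_m\to(I,0)$, and write $x_m'=(g_m',S_m')$. Since the second projection is open at $(x_m,x_m')$, the map $\mathcal F_{\lambda'}$ sends a neighborhood of $x_m'$ into $\mathcal V$.

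*Step 2: affine spaces in $\mathcal V$.* Consider the affine space

$$\mathcal L_m=\mathcal F_{\lambda'}(\{g_m'\}\times\mathcal P_2)=\{(g_m'\mu',\ S,\ g_m'\Psi'+\Lambda^{(m)}S):S\in\mathcal P_2\},$$

where $\Lambda^{(m)}=g_m'\Lambda_{\lambda'}(g_m')^{-1}$. It contains the point $z_m=\mathcal F_\lambda(x_m)$, which tends to $(\mu,0,\Psi)$. By Step 1, $\mathcal V$ contains a nonempty open subset of the convex set $\mathcal L_m\cap\mathbb B$. By the identity theorem, it contains all of $\mathcal L_m\cap\mathbb B$.

*Step 3: the maps $\Lambda^{(m)}$ are bounded.* Otherwise, along a subsequence, there are $P_m\to0$ in $\mathcal P_2$ with $\Lambda^{(m)}P_m\to\Phi\neq0$. For small $s$, the points $z_m+s(0,P_m,\Lambda^{(m)}P_m)$ lie in $\mathcal V$ for large $m$. Hence so does their limit $(\mu,0,\Psi+s\Phi)$. A point of $\mathcal V$ with zero middle component has the form $g(\mu,0,\Psi)$. This contradicts Lemma A.2.

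*Step 4: conclusion.* The middle component of $z_m$ tends to zero, so Step 3 gives $g_m'(\mu',\Psi')\to(\mu,\Psi)$. By Lemma A.1(a), a subsequence of $g_m'$ converges to some $g_\infty\in GL_d$. Then $g_\infty(\mu',\Psi')=(\mu,\Psi)$, and $S_m'\to0$ along that subsequence.

If $\lambda'=\lambda$, rigidity gives $g_\infty=I$. So $(x_m,x_m')\in W\times W$ for some $m$. Since $\mathcal F_\lambda$ is injective on $W$, a nonempty open subset of $\Gamma$ lies in the diagonal. By irreducibility, all of $\Gamma$ does. □

By Lemma A.6, $\sigma$ maps the slice of $O$ over $\lambda$ biholomorphically onto an open subset of the slice over $\tau(\lambda)$. So Lemma A.7 applies for a nonempty open set of $\lambda$.

The set on which $\Psi_\lambda$ and $\Psi_{\tau(\lambda)}$ are both defined and smooth is connected, since it is obtained from $\mathbb C^d$ by removing proper analytic subsets. Lemma A.1(c) and the identity theorem now give

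$$(\mu_\lambda,\Psi_\lambda)\sim(\mu_{\tau(\lambda)},\Psi_{\tau(\lambda)})\quad\text{whenever both cubics are defined and smooth.} \tag{A.9}$$

### A.7 The affine map is a permutation

**Step 1: $Q$ preserves the positive orthant** For $v\in\mathbb R^d$ and $\mathcal I\subset\{1,\dots,d\}$, put

$$\mathcal C_{\mathcal I}=\sum_{i,j,k\in\mathcal I}\frac{\xi_i\xi_j\xi_k}{v_i+v_j+v_k}.$$

Call $v$ *general* if it is nonresonant and every $\mathcal C_{\mathcal I}$ with $\mathcal I\neq\emptyset$ is smooth in its own variables. This excludes only a proper algebraic set. Indeed, take $v_i=\varepsilon^{-i}$ and substitute $\xi_i\mapsto v_i^{1/3}\xi_i$. Then $\mathcal C_{\mathcal I}$ tends to $\frac13\sum_{i\in\mathcal I}\xi_i^3$ as $\varepsilon\downarrow0$.

Fix a general $v$ and any $\beta\in\mathbb C^d$. Let $\lambda=sv+\beta$ with $s\to+\infty$. Let $\mathcal I_\pm=\{i:\pm v_i>0\}$. Put $w_i=e^{\lambda_i}$ on $\mathcal I_+$ and $w_i=1$ on $\mathcal I_-$. For $1\le|\alpha|\le3$,

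$$\frac{sE(\alpha\cdot\lambda)}{w^\alpha}\longrightarrow
\begin{cases}1/|\alpha\cdot v|&\text{if }\alpha\text{ is supported in }\mathcal I_+\text{ or in }\mathcal I_-,\\0&\text{otherwise.}\end{cases}$$

If $j,k\in\mathcal I_-$, then (A.8) gives $q_{jk}\to1/2$. For all other $j,k$, we have $E_jE_k-1=O(s^{-2}|w_jw_k|)$. We also have

$$|E_{ijk}|+|E_iE_{jk}|=O\big(|w_i|\,|E_{jk}-1|\big).$$

To see this, note that $|E_{jk}-1|$ has order $e^{s(v_j+v_k)}/s$ if $v_j+v_k>0$, and order one otherwise. So, for these other pairs $j,k$, the term containing $q_{jk}$ in the cubic of (A.2) is $O(s^{-2}|w_iw_jw_k|)$.

Now substitute $\xi_i\mapsto s^{1/3}\xi_i/w_i$. The estimates give

$$\Psi_\lambda\longrightarrow-\tfrac13\,\mathcal C_{\mathcal I_+}-\tfrac16\,\mathcal C_{\mathcal I_-},$$

which is smooth. The $i$th coefficient of $\mu_\lambda$ becomes $s^{1/3}(E_i-1)/w_i$. It tends to zero for $i\in\mathcal I_+$ and is unbounded for $i\in\mathcal I_-$.

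Apply this to $sv$ and to $\tau(sv)=sQv+\gamma$, where $v$ and $Qv$ are general. By (A.9) and Lemma A.1(a), the two rescaled pairs are related by matrices that stay in a compact subset of $GL_d$ for large $s$. So one rescaled linear form tends to zero if and only if the other does. That is, $v$ has all entries positive if and only if $Qv$ does.

By density, $Q$ maps the closed positive orthant onto itself, and so it permutes the extreme rays. After composing $\sigma$ with a reordering of the eigenvalues, we may assume

$$\tau(\lambda)_i=c_i\lambda_i+\gamma_i,\qquad c_i>0 .$$

**Step 2: reduction to one variable** In dimension one, $\Psi_z=\psi(z)\xi^3$, where

$$\psi(z)=\frac{(E(z)^2-1)\big(E(3z)-E(z)E(2z)\big)}{2(E(2z)-1)}-\frac{E(3z)-E(z)^3}{3}.$$

Define the meromorphic function $\chi(z)=\psi(z)/(E(z)-1)^3$. We claim that

$$\chi(c_iz+\gamma_i)=\chi(z)\qquad\text{for each }i. \tag{A.10}$$

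By symmetry, take $i=1$. Fix $\lambda_1=z$ with $E(z)\ne1$, $E(2z)\neq1$ and $\psi(z)\neq0$. For $j\ge2$, let $\lambda_j=sv_j+\beta_j$, with $(v_2,\dots,v_d)$ positive and general. Rescale $\xi_2,\dots,\xi_d$ as in Step 1, leave $\xi_1$ unchanged, and put $w_1=1$.

All $q_{jk}$ remain bounded, and $E(\alpha\cdot\lambda)/w^\alpha=O(1/s)$ whenever $\alpha$ involves an index $j\ge2$. So a monomial containing both $\xi_1$ and another variable has rescaled coefficient $O(s^{-1/3})$. The rescaled pair therefore tends to

$$\Big((E(z)-1)\xi_1,\ \ \psi(z)\xi_1^3-\tfrac13\,\mathcal C_{\{2,\dots,d\}}\Big).$$

For $d=1$, this is the pair itself.

The limiting cubic is smooth. Its restriction to the hyperplane where the linear form equals one has exactly one critical value, namely $\chi(z)$. This value is invariant under equivalence. By (A.9) and Lemma A.1(a), the limits for $\lambda$ and $\tau(\lambda)$ are equivalent, provided both meet the conditions above. This proves (A.10) outside a discrete set of $z$, and hence identically.

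**Step 3: the triple poles of $\chi$** All zeros of $E-1$ are simple, and they are the points of $\mathcal Z\cup\{0\}$. At $z\in\mathcal Z$,

$$E(2z)-1=z/2\ne0,\qquad \psi(z)=-z(z+3)/9\neq0,$$

since $-3\notin\mathcal Z$. So $\chi$ has a triple pole there. At $z=0$, the function $\psi$ is holomorphic and vanishes, so $\chi$ has no triple pole. Any other pole comes from $E(2z)-1$ and is simple. The triple poles of $\chi$ are thus exactly the points of $\mathcal Z$.

By (A.10), the map $z\mapsto c_iz+\gamma_i$ permutes $\mathcal Z$. If $c_i\neq1$, this map or its inverse is a contraction, and its iterates make $\mathcal Z$ accumulate in $\mathbb C$. That is impossible, so $c_i=1$. Then

$$e^{\gamma_i}(1+z)=1+z+\gamma_i\qquad\text{for all }z\in\mathcal Z .$$

Since $\mathcal Z$ is infinite, comparing coefficients gives $\gamma_i=0$.

**Conclusion** After the reordering, $\tau$ is the identity. The last assertion of Lemma A.7 shows that $\sigma$ is the identity on a nonempty open subset of $O$, and hence on $O$. Reordering does not change $\pi$. This proves Proposition A.5 and completes the proof of Theorem 2.2. □

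### A.8 Failure of lower degrees

*Proof of Proposition 2.4.* (a) The analytic map $F_2$ has $p-d^2$ components. Its rank is maximal, and so locally constant, on an open set of full measure. The claim follows from the constant rank theorem.

(b) For $d\le2$, the map $K_3$ has exactly $p$ components. It suffices to find two distinct points of $\Theta_d$ with the same value of $K_3$ and with invertible Jacobians. The images of disjoint neighborhoods of these points then overlap in an open set. We first construct such points in $\mathbb R^p$, and then arrange that $D\succ0$.

**Coordinates for small drift** Put $\eta_t(z)=(e^{tz}-1)/(E(z)-1)$, which is analytic near $z=0$. Then $u_t=\eta_t(L_A)\,\mathbb Eu_T$. If $u^{(1)}$ and $u^{(2)}$ are the linear and quadratic parts of $u_T$, then

$$\kappa_1=\mathbb Eu^{(1)},\quad \kappa_2=\mathbb Eu^{(2)}+\tfrac12\operatorname{Var}u^{(1)},\quad \kappa_3=\operatorname{Cov}(u^{(1)},u^{(2)})+\tfrac16\mathbb E(u^{(1)}-\kappa_1)^3 .$$

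So $(A,\mu,S)=(A,\kappa_1,\kappa_2)$ are analytic coordinates for small $A$, and

$$\kappa_3=P(A,\mu)+\operatorname{Cov}\big(\eta_T(L_A)\mu,\ \eta_T(L_A)S\big).$$

Here $P$ is a convergent series in the products $(L_A^i\mu)(L_A^j\mu)(L_A^k\mu)$, with coefficients independent of $d$. If $L_A\mu=a\mu$, the scalar case shows that $P=\chi(a)\mu^3$. Put

$$h(z,w)=\operatorname{Cov}(\eta_T(z),\eta_T(w))=\frac{E(z+w)-E(z)E(w)}{(E(z)-1)(E(w)-1)}=\frac13+\frac{z+w}{18}+\cdots .$$

In these coordinates, the Jacobian of $K_3$ is invertible exactly when $\partial\kappa_3/\partial A$ is.

**The case $d=1$** Take $A=a$, $\mu=\xi$ and $S=s\xi^2$. Then

$$\kappa_3=\big(\chi(a)+s\,h(a,2a)\big)\xi^3 .$$

Near $a=0$, the curve $a\mapsto(h(a,2a),\chi(a))$ is an analytic graph over its first coordinate. It is not a line, because $\chi$ has triple poles in $\mathbb C$ and $h(a,2a)$ has none. So its curvature is nonzero at all sufficiently small $a<0$.

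Fix such an $a$ and a nearby $a'<0$ with $a'\ne a$. Let $-s$ be the slope of the chord joining the two corresponding points of the curve. Then $\kappa_3$ takes the same value at $a$ and $a'$. Its derivative is nonzero at both, since a chord of a strictly convex or concave arc is tangent at neither end. The number $s$ stays bounded as $a$ and $a'$ tend to zero.

**The case $d=2$** With the same $a,a',s$, take $\mu=\xi_1$, $S=s\xi_1^2+\xi_2^2$ and $A=\operatorname{diag}(a_1,a_2)$. Then

$$\kappa_3=\big(\chi(a_1)+s\,h(a_1,2a_1)\big)\xi_1^3+h(a_1,2a_2)\,\xi_1\xi_2^2 .$$

For $a'$ close enough to $a$, the implicit function theorem gives $a''<0$ near $a$ with $h(a',2a'')=h(a,2a)$. So $\operatorname{diag}(a,a)$ and $\operatorname{diag}(a',a'')$ give the same $\kappa_3$.

By the symmetry $\xi_2\mapsto-\xi_2$, the derivative $\partial\kappa_3/\partial A$ splits into two blocks at these points. Diagonal perturbations change the coefficients of $\xi_1^3$ and $\xi_1\xi_2^2$. This block is triangular with nonzero diagonal.

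Off-diagonal perturbations change the coefficients of $\xi_1^2\xi_2$ and $\xi_2^3$. At $A=0$, the derivative in direction $B$ is $L_B(c\,\xi_1^3+\xi_1\xi_2^2/18)$, where $c$ is affine in $s$. The two off-diagonal directions give

$$\xi_1^2\xi_2/9\qquad\text{and}\qquad 3c\,\xi_1^2\xi_2+\xi_2^3/18 .$$

These are independent, with determinant not depending on $s$. Since $s$ is bounded, this block is invertible at both points when $a$ is small enough.

**Positivity of the diffusion** In either dimension, both drift matrices are diagonal and negative definite. At both points, replace $f(\xi)$ by $f(\varepsilon\xi)$ and keep $A$ fixed. This multiplies $\kappa_j$ by $\varepsilon^j$, so it preserves equality of the cumulants and invertibility of the Jacobians. As $\varepsilon\to0$, each diffusion matrix tends to its own $-2A\succ0$. Both points therefore lie in $\Theta_d$ for small $\varepsilon>0$. □
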